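# Fast Mixing Does Not Make Maximum Entropy Estimation Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of recovering an Ising model from its sufficient statistics, that is, of computing the maximum entropy distribution with prescribed vertex and edge moments. Existing hardness proofs rely on models whose partition function is hard to approximate. Existing polynomial-time guarantees need a sampler on a whole convex set of parameters. This leaves open whether it is enough for the model being sought to be easy to sample. We prove that it is not. Unless NP = RP, for every $\delta>0$, no polynomial-time algorithm recovers a bounded-degree Ising model of width $\delta\log n$ from its exact moments, even if Glauber dynamics mixes in $n^{1+\delta}$ steps for this model and at every higher temperature. It is equally hard to generate any distribution with nearly these moments. On the same class, sampling, approximate counting and learning from raw samples all take polynomial time, and the parameters are a polynomially Lipschitz function of the moments.

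## 1 Introduction

A member of an exponential family can be described by its parameters or by its moments. The *forward mapping*, from parameters to moments, is inference. The *backward mapping* is maximum entropy estimation, or equivalently maximum likelihood (Wainwright & Jordan, 2008). It is a convex program, but each gradient requires the forward mapping.

The usual remedy is to estimate the gradient with a Markov chain. Examples include Boltzmann machine learning (Ackley et al., 1985), stochastic maximum likelihood and persistent contrastive divergence (Younes, 1988; Tieleman, 2008), and adaptive CSMA (Jiang & Walrand, 2010). One hopes that the fitted model mixes quickly, since it is of little use otherwise. There is less reason to expect this of the models visited along the way. Hence the question:

*If the maximum entropy distribution can be sampled quickly, can it be found quickly from its moments?*

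In this work we give a negative answer that applies to every algorithm.

**Upper bounds.** Maximum entropy estimation reduces to inference or counting when these are available for all parameter values (Roughgarden & Kearns, 2013; Singh & Vishnoi, 2014). Domke (2015) shows that it is enough to have a convex set of fast-mixing parameters onto which one can project. Uniform ergodicity, or a uniform bound on hitting times, is also the usual hypothesis in stochastic approximation with controlled Markov noise (Fort et al., 2015; Singh et al., 2026). No mixing assumption is needed when one has the raw samples (Klivans & Meka, 2017) or moments of higher order (Jayakumar et al., 2026).

**Lower bounds.** Bresler et al. (2014) and Montanari (2015) prove that the backward mapping is hard, for the hard-core and the antiferromagnetic Ising model respectively. Both use it to approximate an intractable partition function. Pabbaraju et al. (2023) prove that evaluating the likelihood or its gradient is hard in polynomial exponential families. These arguments derive their hardness from the forward direction, so they do not apply under a promise that the target is easy to sample.

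**Techniques.** We build an Ising model whose parameters contain the satisfying assignment of a circuit. The parameters guide Glauber dynamics to this assignment. Once the model has verified the assignment, it cancels the trace that the guidance leaves on the moments.

Several ingredients are borrowed. The clock comes from Brownian computation (Bennett, 1982) and the Feynman–Kitaev construction (Kitaev et al., 2002), and its analysis is related to the tree walk of Sinclair & Jerrum (1989). The masking follows garbled and private circuits (Yao, 1986; Ishai et al., 2003). Broadbent & Grilo (2020) combine a clock with locally simulatable states to prove that consistency of local density matrices is hard. What we add is the cancelled guidance, fast mixing from every initial state, and exact matching of the moments with finite couplings.

Our contributions are the following.

- We prove that the backward mapping is NP-hard, under randomized reductions, for Ising models that mix quickly at their own and at every higher temperature (Theorem 3.1).
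- We extend this to sampling, to approximate moment matching, and to the case where only the external fields are unknown.
- We show that the hardness persists with nearly linear mixing time (Corollary 3.2).

| Result | Input | Promise on sampling | Complexity |
|---|---|---|---|
| Klivans & Meka (2017) | samples | none | polynomial at width $O(\log n)$ |
| Domke (2015) | moments | on a known convex set | polynomial |
| Bresler et al. (2014); Montanari (2015) | moments | none | hard |
| **This paper** | moments | on the segment from $0$ to the target | hard at width $\delta\log n$ |

*Table 1: Complexity of parameter estimation.*

## 2 Setting

**Ising models.** Let $G=(V,E)$ be a graph with $n$ vertices. For $\theta=(h,J)\in\mathbb R^V\times\mathbb R^E$ and $\sigma\in\{\pm1\}^V$, let
$$\pi_\theta(\sigma)\propto\exp\Big(\sum_{v}h_v\sigma_v+\sum_{uv\in E}J_{uv}\sigma_u\sigma_v\Big).$$
The *width* of $\theta$ is $\max_v(|h_v|+\sum_u|J_{uv}|)$. The *moment vector* $m(\theta)$ lists $\mathbb E\sigma_v$ for $v\in V$ and $\mathbb E\sigma_u\sigma_v$ for $uv\in E$. It determines $\theta$, and $\pi_\theta$ has the largest entropy among the laws with these moments.

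**Mixing.** Glauber dynamics picks a uniform vertex and resamples its spin given the others. We write $t_{\rm mix}(\theta)$ for the number of steps needed to reach total variation distance $1/4$ from the worst initial state.

**Definition 2.1.** A model is *$(D,W,M)$-easy* if $G$ has degree at most $D$, $\theta$ has width at most $W$, and $t_{\rm mix}(\beta\theta)\le M$ for all $\beta\in[0,1]$.

**Tasks.** A randomized algorithm receives $G$ and a rational vector $m$, with the promise that $m=m(\theta)$ exactly for an easy model. We consider three tasks.

- *Estimation:* with probability $2/3$, output $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le1$.
- *Sampling:* output a configuration whose law is within total variation distance $1/2$ of $\pi_\theta$.
- *Matching:* output a configuration whose law has moment vector within $n^{-2}$ of $m$ in $\ell_\infty$.

The following standard facts, proved in Appendix E, explain the word "easy".

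**Proposition 2.2.** *Fix $D$ and $C$, and let $\theta$ be $(D,C\log n,n^C)$-easy.*

1. *Given $\theta$, one can approximate $m(\theta)$ and the log-partition function to accuracy $\varepsilon$ in randomized time $\mathrm{poly}(n,1/\varepsilon)$.*
2. *Given $G$ and independent samples, one can estimate $\theta$ to accuracy $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*
3. *Every $\theta'$ of width at most $C\log n$ satisfies $\|\theta-\theta'\|_\infty\le n^{2C(D+1)}\|m(\theta)-m(\theta')\|_1$.*

## 3 Hardness of Maximum Entropy Estimation

**Theorem 3.1.** *There are absolute constants $D,C$ with the following property. If estimation, sampling or matching can be solved in polynomial time on $(D,C\log n,n^C)$-easy models, then NP = RP.*

*For estimation and sampling, the same holds when the input consists of $G$, the couplings $J$ and the vertex moments.*

**Corollary 3.2.** *For every $\delta>0$, Theorem 3.1 holds for $(D,\delta\log n,n^{1+\delta})$-easy models.*

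*Suppose moreover that, for some $c>0$, satisfiability of formulas of size $N$ cannot be decided in randomized time $2^{N^c}$. Then for some $C'$, none of the three tasks can be solved in polynomial time on $(D,C'\log\log n,n\log^{C'}n)$-easy models.*

**Comparison with earlier guarantees.** The easy parameters form a star-shaped set. Thus the known convex set in Domke (2015) cannot be replaced by the set of all easy parameters. Likewise, unless NP = RP, no method that sees the data only through its moments has a polynomial guarantee under mixing of the target alone. This covers persistent contrastive divergence with a data-independent start, for any step sizes, tempering scheme or number of chains.

**Remark 3.3 (Scope).** Our width grows slowly with $n$, whereas Montanari (2015) uses couplings of constant size. The input contains the sufficient statistics of the family on $G$, and not the correlations of non-adjacent vertices. We do not remove either restriction.

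## 4 The Reduction

Let $\varphi$ be a Boolean circuit with $k$ inputs, $N\ge k$ nodes, and fan-in and fan-out at most two. Suppose that $\varphi$ has exactly one satisfying assignment $s\in\{0,1\}^k$. We assume throughout that $N$ is large.

### 4.1 A Masked Network

A *network* consists of source wires and gates $1,\dots,T$. Gate $t$ reads at most six distinct wires, each a source or the output of an earlier gate, and has an output wire $y_t$. Under an arbitrary assignment of bits to the wires, the gate is *correct* if $y_t$ is the prescribed function of its inputs.

**Stages.** The sources include bits $a_i,b_i$ for $i\in[k]$, which encode $x=a\oplus b$. There are $k$ stages, and each evaluates $\varphi$ once. Stage $i$ first copies these $2k$ bits from the previous stage, or from the sources if $i=1$.

Within a stage, a node $v$ of $\varphi$ is represented by a mask $r_v$ and a masked value $\hat v=v\oplus r_v$. Input $l\ne i$ is represented by the copies of $(a_l,b_l)$. Input $i$ is represented by the sources $(a_i,b_i)$ themselves.

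Consider a node $v=F(u)$, where $u$ is its tuple of distinct predecessors. We add new sources $r_v$ and $\rho_\alpha$, where $\alpha$ ranges over the possible values of $u$, and the gates
$$\mathrm{row}_\alpha=F(\alpha\oplus r_u)\oplus r_v,\qquad \mathrm{sel}_\alpha=\begin{cases}\mathrm{row}_\alpha&\text{if }\hat u=\alpha,\\ \rho_\alpha&\text{otherwise,}\end{cases}\qquad \hat v=\mathrm{sel}_{\hat u}.\tag{1}$$
The stage ends with a gate $t_i$ that computes $\hat v\oplus r_v$ for the output node. All gates so far are called *main gates*.

**Cables.** A *cable* is a run of $N$ consecutive copy gates, each of which, after the first, reads its predecessor. Every input of a main gate is routed through its own *data cable*, placed just before that gate.

Before each data cable and each main gate we insert an *idle cable*, which copies a new source and whose last output is never read. Finally, we append idle cables until $T\ge10t_k$.

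Stage $i$ with its cables is an interval $I_i$ of at least $N$ gates that ends at $t_i$. Each wire is read by $O(1)$ gates, and $T=O(N^3)$.

**Lemma 4.1.**

1. *Under any assignment, if all gates of $I_i$ are correct and $y_{t_i}=1$, then $a_i\oplus b_i=s_i$.*
2. *Fix $x$, draw the sources uniformly subject to $a\oplus b=x$, and evaluate all gates. Then the inputs of $t_i$ are uniform subject to having XOR equal to $\varphi(x)$. The inputs of any other gate are independent fair bits.*

### 4.2 A Constrained Model

We now define Boolean variables $\omega=(\omega_v)_{v\in V}$, constraints on them, and activities $\zeta_v>0$. The *weight* of $\omega$ is $\prod_v\zeta_v^{\omega_v}$. Activities equal $1$ unless specified.

Constraints are of two kinds. Each comes with $\{0,1\}$-valued quadratic *penalties*, which all vanish exactly when the constraint holds.

- An implication $\ell\le\ell'$ between literals has the penalty $\ell(1-\ell')$.
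- A conjunction $z=\ell\wedge\ell'$ has the three penalties $z(1-\ell)$, $z(1-\ell')$ and $(\ell-z)(\ell'-z)$.

**Clock.** The *base variables* are the wires and clock bits $c_1,\dots,c_T$, with the constraints $c_{t+1}\le c_t$. We use the convention $c_0=1$.

**Gate gadgets.** Let $R_t\le64$ be the number of incorrect assignments to the inputs and output of gate $t$. Write each of them as a conjunction of literals $\ell_1,\dots,\ell_q$. For each, add a *chain* of new variables $d_0,\dots,d_q$ with
$$c_t\le d_0,\qquad d_j=d_{j-1}\wedge\ell_j\quad(1\le j\le q),\qquad d_q\le1-c_t.$$
Give $c_t$ the activity $2^{R_t+1}$. Sum over the feasible values of the chains, include this activity, and divide by $2^{R_t+1}$. The result is
$$\tfrac12\ \text{ if }c_t=0,\qquad 1\ \text{ if }c_t=1\text{ and the gate is correct},\qquad 0\ \text{ otherwise}.\tag{2}$$

**Tables.** Let $\psi>1$ be a function of a few variables $u_1,\dots,u_q$. A *table* for $\psi$ has one new variable $z_\alpha$, called a *probe*, for each $\alpha\in\{0,1\}^q$. The probe has activity $\psi(\alpha)-1$ and constraints $z_\alpha\le\mathbb 1\{u_j=\alpha_j\}$ for all $j$. Summing over the probes gives the factor $\psi(u)$. No constraint of the table joins two of the $u_j$.

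**Key gadgets.** Let $H=100N$. For each $i\in[k]$ add a variable $g_i$ and two tables. The first is on $(a_i,g_i)$:
$$\mathrm{key}_i=\gamma_iH\ \text{ if }a_i\oplus g_i=s_i,\qquad \mathrm{key}_i=\gamma_i\ \text{ otherwise},$$
where $\gamma_i>1$ is chosen below. This is the only place where $s$ enters.

The second table is on $(c_{t_i},y_{t_i},b_i,g_i)$. With $o_i=c_{t_i}y_{t_i}$, its values are as follows.

| | $g_i=b_i$ | $g_i\ne b_i$ |
|---|---|---|
| $o_i=0$ | $2H$ | $2$ |
| $o_i=1$ | $H/4$ | $7H^2/4+2$ |

Put $e_i=a_i\oplus b_i\oplus s_i$. Summing over $g_i$ and the probes gives $2\gamma_i\Psi(e_i,o_i)$, where
$$\Psi(0,0)=\Psi(0,1)=H^2+1,\qquad\Psi(1,0)=2H,\qquad\Psi(1,1)\le H^3.\tag{3}$$

**Cancellation.** Let $Z$ be the total weight of the feasible configurations, and let $\mu$ be the corresponding probability law. The number $p_i=\mu(a_i\oplus g_i=s_i)$ does not depend on $\gamma_1,\dots,\gamma_k$. Set
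$$\gamma_i=1+\frac{p_i(1-1/H)}{1-2p_i},\qquad\text{so that}\qquad p_i\Big(1-\frac1{\gamma_iH}\Big)=(1-p_i)\Big(1-\frac1{\gamma_i}\Big).\tag{4}$$

**Lemma 4.2.** *Let $\tau=\sum_tc_t$.*

1. *Under $\mu$, the level $\tau$ is uniform on $\{0,\dots,T\}$. The bits $e_i$ are independent of $\tau$ and of each other, with mean $2H/(H+1)^2$. In particular $\mu(e\ne0)\le1/50$.*
2. *Given $(\tau,e)$, the sources are uniform subject to $a\oplus b=s\oplus e$, and the gates $t\le\tau$ are correct. The outputs and the variables $d_0$ of the gates $t>\tau$ are independent fair bits.*
3. *We have $p_i\in[1/9,1/4]$ and $\gamma_i\in[1.1,1.5]$.*
4. *The vector $\mathbb E_\mu\omega$ is rational and can be computed from $\varphi$ in polynomial time, without knowing $s$.*

### 4.3 The Ising Model

Let $G$ have an edge for each implication and a triangle for each conjunction. It has bounded degree and $n=\Theta(T)$ vertices, and it does not depend on $s$.

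Different constraints use disjoint sets of edges, and the three penalties of a conjunction have linearly independent quadratic parts. Hence the constant, the variables $\omega_v$ and the penalties $Q$ form a basis of the Ising energies on $G$, under the identification $\sigma=2\omega-1$. Define
$$w_{f,\lambda}(\omega)=\prod_v\zeta_v^{\omega_v}\cdot\exp\Big(\langle f,\omega\rangle-\sum_Q\lambda_QQ(\omega)\Big),\qquad\pi_{f,\lambda}\propto w_{f,\lambda}.$$

Let $K=\lceil C_1\log n\rceil$ for a large absolute constant $C_1$, and let $p\in[e^{-2K},2e^{-2K}]$ be a power of two. Call $(f,\lambda)$ *admissible* if $\|f\|_2\le n^{-1/2}$ and $\lambda_Q\in[K,3K]$ for all $Q$. In that case $\|f\|_1\le1$.

**Proposition 4.3.** *For absolute constants $D,C$, every admissible $\pi_{f,\lambda}$ is $(D,C\log n,n^C)$-easy.*

**Proposition 4.4.** *Some admissible $\pi_{f,\lambda}$ satisfies*
$$\mathbb E\,\omega=\mathbb E_\mu\omega,\qquad\mathbb E\,Q=p\ \text{ for every penalty }Q.\tag{5}$$
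*The first equation alone has an admissible solution with all $\lambda_Q=K$.*

By the basis property, (5) specifies a rational moment vector $m$. By Lemma 4.2, it is computable without $s$.

> **Algorithm 1: Finding $s$**
> 1. Build $G$ from $\varphi$, and compute $m$ from (5).
> 2. Run the solver on $(G,m)$.
> 3. If it returns a configuration, set $x=a\oplus b$. If it returns parameters, read $x_i$ from the activity of a probe of $\mathrm{key}_i$.
> 4. Output $x$ if $\varphi(x)=1$.

### 4.4 Proof Sketch

**Why the moments are computable.** Before stage $i$ accepts, $a_i\oplus g_i$ tends to equal $s_i$. After it accepts, $a_i\oplus g_i$ tends to differ from $s_i$. By (4), the four probes of $\mathrm{key}_i$ have the same mean, although their activities differ. All other means are hidden by the masks.

**Why the model mixes.** From any configuration, the clock can run back to zero without a large loss of weight. At level zero the wires are essentially independent.

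The only danger is the large factor $\Psi(1,1)$, earned when a stage accepts a wrong bit. Each such factor requires a violated constraint within its own stage, and the violation costs more than the factor gains. This is why there are $k$ stages. For $\beta\le1/2$ violations may be frequent, and we use instead that the cables decouple the graph.

**Why the moments are exact.** Finite penalties perturb the moments in a way that depends on $s$. We prescribe the moments and let the parameters absorb the perturbation. A convexity argument shows that they remain admissible.

## 5 Conclusion

Fast mixing of a maximum entropy distribution, even along its whole annealing path, does not make the distribution computable from its moments. Reducing data to sufficient statistics can therefore destroy tractability even when inference in the true model is easy. Three questions remain.

**Constant width.** Our constraints are enforced by couplings that grow with $n$. Removing this seems to require a fault-tolerant clock and network.

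**All pairwise correlations.** In our model, the correlation of the non-adjacent vertices $a_i$ and $b_i$ reveals $s_i$. We do not know whether the full covariance matrix always suffices on easy models.

**Stronger promises.** It would be interesting to know whether fast mixing under every pinning of the target restores tractability.

# Appendix

Throughout, $A$ denotes a quantity of the form $n^{O(1)}$ that may change from line to line. **Its exponent never depends on $C_1$.** Inequalities between laws are pointwise. By Lemma 4.2(3), all probe activities lie in $[1/10,2H^2]$.

## A Proofs for the Constrained Model

### A.1 Proof of Lemma 4.1

If the gates in (1) and their cables are correct, then $\hat v\oplus r_v=F(\hat u\oplus r_u)$, whatever the values of the sources. So if all gates of $I_i$ are correct, then $y_{t_i}=\varphi(x')$ for some $x'$ with $x'_i=a_i\oplus b_i$. If $y_{t_i}=1$, uniqueness gives $x'=s$. This proves part 1.

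In part 2, the value of every node of $\varphi$ is fixed, and the masks within a stage are independent fair bits. We check each kind of gate.

- The gate $\mathrm{row}_\alpha$ reads $(r_u,r_v)$, which is uniform.
- The gate $\mathrm{sel}_\alpha$ reads $(\hat u,\mathrm{row}_\alpha,\rho_\alpha)$, a bijective image of $(r_u,r_v,\rho_\alpha)$.
- The gate $\hat v$ reads $\hat u$ and all the $\mathrm{sel}_\alpha$. Given $\hat u$, the latter are $v\oplus r_v$ and the bits $\rho_\alpha$ with $\alpha\ne\hat u$. They are uniform.
- The gate $t_i$ reads $(\varphi(x)\oplus r_v,\,r_v)$.
- A copy gate reads a single bit, which is one of the above, an $a_l$, a $b_l$, or a new source. It is fair. ∎

### A.2 Proof of Lemma 4.2

In a feasible configuration, $c_t=\mathbb 1\{t\le\tau\}$ and the gates $t\le\tau$ are correct. Since $\varphi(s\oplus e)=\mathbb 1\{e=0\}$, we have
$$o_i=\mathbb 1\{\tau\ge t_i,\ e=0\}.$$
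By (3), it follows that $\Psi(e_i,o_i)=\Psi(e_i,0)$. By (2), the weight of a feasible assignment of the base variables is therefore proportional to $2^{-(T-\tau)}\prod_i\Psi(e_i,0)$. Given $\tau$ and the sources, there are $2^{T-\tau}$ such assignments. Parts 1 and 2 follow, with $\mu(e\ne0)\le2k/H\le1/50$.

Given the base variables, the probability that $a_i\oplus g_i=s_i$ equals
$$\frac{H^2}{H^2+1},\qquad\frac12,\qquad\frac{H^2}{8(H^2+1)}$$
for $(e_i,o_i)=(0,0),(1,0),(0,1)$ respectively. Hence $p_i$ is computable without $s$, and
$$\frac19\le\frac{49}{50}\cdot\frac{H^2}{8(H^2+1)}\le p_i\le\frac1{50}+\frac1{10}+\frac18\le\frac14.$$
The bounds on $\gamma_i$ follow from (4).

For part 4, the sources are fair bits and the law of the clock is explicit. By part 2 and Lemma 4.1(2), the joint law of the inputs, output and chains of any one gate, given $(\tau,e)$, is explicit. It depends only on $\tau$ and $\mathbb 1\{e=0\}$.

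The law of $(c_{t_i},y_{t_i},b_i\oplus g_i)$ is explicit as well, and $b_i$ is a fair bit independent of this triple. This gives the means of $g_i$ and of the probes of the second table.

Finally, $a_i$ is a fair bit independent of $a_i\oplus g_i$. So a probe of $\mathrm{key}_i$ has mean
$$\frac{p_i}2\Big(1-\frac1{\gamma_iH}\Big)\qquad\text{or}\qquad\frac{1-p_i}2\Big(1-\frac1{\gamma_i}\Big),$$
according to whether its pattern has XOR equal to $s_i$. These two values coincide by (4). All the numbers involved are rationals with polynomially many bits. ∎

### A.3 Nondegeneracy

By Lemma 4.2, each of the following events has $\mu$-probability at least $1/A$:

- **(E1)** $\tau=0$, with prescribed values for $O(1)$ wires and variables $d_0$;
- **(E2)** $\tau=t$, with prescribed values for the inputs of gate $t$;
- **(E3)** a prescribed pattern for the arguments of one table.

For (E2) and (E3), we use that both $e=0$ and $e\ne0$ have probability at least $1/A$ at every level. We also use that $g_i$ takes either value with probability at least $1/A$ given the base variables.

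**Lemma A.1.** *For all $f\in\mathbb R^V$, $\mathrm{Var}_\mu\langle f,\omega\rangle\ge\|f\|_2^2/A$.*

*Proof.* Let $S$ be the standard deviation of $\langle f,\omega\rangle$. We prove $|f_v|\le AS$ for all $v$, in four rounds. After each round we drop the terms just treated, which raises the standard deviation by at most $AS$.

Each round uses the law of total variance in the following form. Suppose that, after some conditioning and on an event of probability at least $1/A$, the linear form takes two values at distance $\Delta$, each with probability at least $1/A$. Then $\Delta\le AS$.

1. *Probes.* Condition on all other variables. When the pattern of the probe is present (E3), the probe takes both values with probability at least $1/A$.
2. *Chains.* Condition on $\tau=0$ and on all variables outside one chain. Flipping the fair bit $d_0$ changes the form by $f_{d_0}+\dots+f_{d_j}$, where $j$ is the length of the initial run of true literals. By (E1), each $j\in\{0,\dots,q\}$ has probability at least $1/A$. This bounds the partial sums, and hence the coefficients.
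3. *Wires and the $g_i$.* Given $\tau=0$, these variables split into independent fair bits and triples $(a_i,b_i,g_i)$ whose atoms have mass at least $1/A$. Condition on all of them but one.
4. *Clock.* The remaining form differs by $f_{c_t}$ between levels $t-1$ and $t$. ∎

**Lemma A.2.** *For each penalty $Q$, the configurations in which $Q$ is the only nonzero penalty have total weight at least $Z/A$.*

*Proof.* In each case we start from one of the events (E1)–(E3) and modify a fixed set of $O(1)$ variables. Such a map is $O(1)$-to-one and changes weights by a factor of at most $A$. Whenever we change a base variable, we also set its adjacent probes to $0$.

- For $c_{t+1}\le c_t$, start from $\tau=t+1$ and set $c_t=0$.
- For $c_t\le d_0$, start from $\tau=t$ and set the whole chain to $0$.
- For $d_q\le1-c_t$, start from $\tau=t$, with the inputs of the assignment forbidden by this chain. Flip $y_t$ and recompute the chains that read it. The other gates that read $y_t$ are off, so nothing else is violated.
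- For $d_j=d_{j-1}\wedge\ell_j$, start from $\tau=0$ and $(d_{j-1},\ell_j)=(0,1)$, $(1,0)$ or $(1,1)$. Flip $d_j$ and recompute the rest of the chain. This violates only the first, second or third penalty, respectively.
- For $z_\alpha\le\mathbb 1\{u_j=\alpha_j\}$, start from the pattern that differs from $\alpha$ only in coordinate $j$, and set $z_\alpha=1$. ∎

## B Proofs for Mixing

We prove Proposition 4.3. The degree is bounded and the width is $O(K+\log H)=O(\log n)$, so only the mixing time remains.

Let $\pi\propto w_{0,\lambda}^\beta$. The law proportional to $w_{f,\lambda}^\beta$ is within a constant factor of $\pi$, because $\|f\|_1\le1$. By Lemma E.1, it suffices to construct a *forgetting path*. This is a random sequence of polynomially many configurations such that:

- consecutive configurations differ in $O(1)$ variables;
- the law of the first is within a constant factor of $\pi$;
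- the law of each is at most $\mathrm{poly}(n)\,\pi$;
- the last is independent of the first.

### B.1 The Case $\beta\in[1/2,1]$

Let $\nu$ be the law of the base variables under $\pi$. Let $\nu_t$ be obtained from $\nu$ by setting $c_j=0$ and replacing $y_j$ with a new fair bit, for every $j>t$.

**Lemma B.1.** *There is $K_0=O(\log n)$, independent of $C_1$, such that the following hold whenever all $\lambda_Q\ge K_0$ and $\beta\in[1/2,1]$.*

1. *For $0\le t\le T$, we have $\nu_t\le A\nu$.*
2. *The law $\nu(\cdot\mid c_1=\dots=c_T=0)$ is within a constant factor of a law $\nu^\circ$ under which the pairs $(a_i,b_i)$ and the remaining wires are all independent.*
3. *We have $\sum_\omega w_{0,\lambda}(\omega)\le AZ$.*

*Proof.* Let $\varepsilon=e^{-K_0/2}$, so that each nonzero penalty contributes a factor of at most $\varepsilon$.

*Summing out the gadgets.* Put $\kappa_t=2^{-(1-\beta)(R_t+1)}\in[2^{-65},2^{-(1-\beta)}]$. With the normalization of (2), gate $t$ contributes:

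- $\frac12+O(\varepsilon)$ if it is off;
- $\kappa_t+O(\varepsilon)$ if it is on and correct;
- $O(\varepsilon)$ if it is on and incorrect.

Key gadget $i$ contributes $2\gamma_i\Psi_{i,\beta}(e_i,o_i)(1+O(H^2\varepsilon))$. Here $\Psi_{i,\beta}$ is defined like $\Psi$, with each table entry $1+\zeta$ replaced by $1+\zeta^\beta$.

Since $|\partial_\beta\log(1+\zeta^\beta)|\le\log(2H^2)$, we have $|\log(\Psi_{i,\beta}/\Psi)|\le5(1-\beta)\log H$. By (3), for large $N$,
$$\frac{\Psi_{i,\beta}(0,1)}{\Psi_{i,\beta}(0,0)}\le H^{10(1-\beta)}\le2^{N(1-\beta)},\qquad\frac{\Psi_{i,\beta}(e_i,1)}{\Psi_{i,\beta}(e_i,0)}\le B:=H^7.\tag{6}$$

Drop the error terms of the off gates, the correct gates and the key gadgets, and call the resulting weight $\tilde w$. If $\varepsilon$ is a small enough inverse polynomial, this changes each weight by a factor of at most $2$. Part 2 follows.

*Bounding the future.* Fix $t$, the sources, and arbitrary values of $(c_j,y_j)_{j\le t}$. Let $\mathcal R$ be the total $\tilde w$-weight of all completions, divided by that of the completions with $c_j=0$ for all $j>t$. We show that $\mathcal R\le3B(T+1)$.

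In a completion, call $j>t$ a *fault* if $c_j=1$ and either $c_{j-1}=0$ or gate $j$ is incorrect. Let $\mathcal F$ be the set of faults. Each fault contributes a factor $O(\varepsilon)$.

Relative to the all-off completions, key gadget $i$ contributes a factor different from $1$ only if $t_i>t$ and $o_i=1$. Suppose in addition that $I_i$ lies entirely after $t$ and contains no fault. By downward induction from $t_i$, all gates of $I_i$ are then on and correct. Lemma 4.1(1) gives $e_i=0$. The first ratio in (6) is therefore cancelled by
$$\prod_{j\in I_i}\kappa_j\le2^{-N(1-\beta)}.$$
Any other contributing stage contains a fault or contains $t$. There are at most $|\mathcal F|+1$ of them, and each contributes at most $B$.

Now fix $\mathcal F$. Every maximal run of ones in $(c_j)_{j>t}$ starts at $t+1$ or at a fault. So there are at most $(T+1)^{|\mathcal F|+1}$ clock patterns. Given the pattern, each off gate has two possible outputs, each with factor $1/2$. Each fault has at most two possible outputs, and all other outputs are determined. Therefore
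$$\mathcal R\le\sum_{\mathcal F}\big(B(T+1)\big)^{|\mathcal F|+1}O(\varepsilon)^{|\mathcal F|}\le B(T+1)\big(1+O(\varepsilon BT)\big)^T\le3B(T+1),$$
provided that $\varepsilon$ is a small enough inverse polynomial.

All the all-off completions have the same $\tilde w$-weight, so part 1 follows. For $\beta=1$, the all-off configurations under $\tilde w$ carry exactly the feasible weight of level $0$, once the normalizations are restored. This weight is at most $Z$, so the case $t=0$ gives part 3. ∎

**The path.** Start from $\pi$. For $t=T,\dots,1$, set $c_t=0$ and replace $y_t$ with a new fair bit. The base variables pass through the laws $\nu_t\le A\nu$.

Part 1 with $t=0$ shows that the clock is all off with $\nu$-probability at least $1/A$. Together with part 2, this gives $\nu_0\le A\nu^\circ$ and $\nu^\circ\le A\nu$. Now resample the pairs $(a_i,b_i)$ and the other sources from $\nu^\circ$, one at a time. This preserves the bound $A\nu^\circ$.

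Given the base variables, the gadgets are independent and have bounded size. With each move above, resample the $O(1)$ adjacent gadgets from their conditional laws. The density with respect to $\pi$ is then the density of the base variables with respect to $\nu$. At the end, resample every gadget once more, one at a time. This is a forgetting path.

### B.2 The Case $\beta\in[0,1/2]$

Sum out the interior of a cable, including its gate gadgets. The result is a positive $4\times4$ *transfer matrix*. Its rows are indexed by the preceding clock bit and the input wire, and its columns by the last clock bit and the last output.

**Lemma B.2.** *Every transfer matrix is entrywise within a factor $e^{1/n}$ of a positive matrix of rank one.*

*Proof.* The transfer matrix is a product of $N$ matrices of the form
$$P\big((c,y),(c',y')\big)=e^{-\beta\lambda\mathbb 1\{c<c'\}}\,\Gamma(c',y,y').$$
Here $\lambda\in[K,3K]$, and $\Gamma$ is the total weight of the gadget of a copy gate, including its clock activity $8^{\beta c'}$. This gadget has six variables. With $u=e^{-\beta K}$,
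$$4\le\Gamma(0,y,y')\le64,\qquad\Gamma(1,y,y')\le\sqrt8\,(1+64u).$$

Take a window of $L+1$ gates, where $L=6K$, and number them from $1$. Fix the states at positions $0$ and $L+1$. We claim that the assignments with $c_1=1$ have total weight at most a constant times that of the assignments with $c_1=0$.

If $u>1/2000$, set $c_1$ to $0$. This loses only a constant factor, because $e^{-\beta\lambda}\ge u^3$.

If $u\le1/2000$, then $\Gamma(1,\cdot,\cdot)\le3$. Switch off the initial run of ones in $c_1,\dots,c_L$, and let $j$ be its length. For $j<L$, no clock penalty is created and the weight is multiplied by at least $(4/3)^j$. For $j=L$, it is multiplied by at least $(4/3)^Le^{-3K/2}\ge1$. For each $j$ the map is injective, so the claim holds with constant $4$.

When $c_1=0$, the first factor lies in $[4,64]$, whatever the state at position $0$. Hence all rows of the matrix of the window are within a constant factor of each other.

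For a positive matrix, let
$$\Delta(P)=\max_{x,x',y,y'}\log\frac{P_{xy}P_{x'y'}}{P_{xy'}P_{x'y}}.$$
Birkhoff's (1957) contraction theorem gives $\Delta(PP')\le\tanh(\Delta(P)/4)\,\Delta(P')$. Each window has $\Delta=O(1)$, and a cable contains $\Omega(N/K)$ disjoint windows. Since $n=O(N^3)$, the transfer matrix $P$ of the cable has $\Delta(P)\le1/n$ for large $N$. The rank-one matrix $P_{x1}P_{1y}/P_{11}$ is the required approximation. ∎

**Decoupling.** Call each cable and each main gate a *segment*. Its *end* is the pair $(c_t,y_t)$ of its last gate. The *nodes* are the sources and the segment ends.

Form a graph on the nodes as follows. For each segment, join the end of the preceding segment to the nodes read by its first gate. For a main gate, join these to its own end as well. Finally, join $a_i$, $b_i$ and the end of $t_i$.

Before this last step, the idle cables ensure that each component contains at most one main gate or source of Section 4.1's stages. The other nodes of such a component are $O(1)$ cable ends and sources of idle cables. The remaining components have at most two nodes. The last step merges components in disjoint groups of three. So all components have bounded size.

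By Lemma B.2, the law of the nodes under $\pi$ is within a constant factor of a product over components. Given the nodes, the segment interiors and the key gadgets are independent. Let $\tilde\pi$ be this product law combined with these conditional laws. It is within a constant factor of $\pi$.

**The path.** Start from $\tilde\pi$ and treat the components in turn. For a component, let $U$ consist of its variables, together with the $O(1)$ segment interiors and key gadgets that touch it. Resample $U$ from its conditional law under $\tilde\pi$. This draws the component afresh from its factor in the product, so the final configuration is independent of the first.

It remains to split one such update $X\to X'$ into small steps. We use the cut-width argument of Berger et al. (2005). Order $U$ cable by cable, following each cable along its length. Then $O(1)$ edges of $G$ join any prefix of $U$ to the rest of $U$.

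Let $Y$ take a prefix of $U$ from $X'$ and all other variables from $X$. Let $Y'$ be the complementary configuration. Only the crossing edges change the total energy of the pair, so
$$\pi(X)\pi(X')\le\mathrm{poly}(n)\,\pi(Y)\pi(Y').$$
The joint law of $(X,X')$ is at most a constant times $\pi(X)\pi(X')/\pi(X_{U^c})$, and the map $(X,X')\mapsto(Y,Y')$ is a bijection. Summing over $Y'$ shows that the law of $Y$ is at most $\mathrm{poly}(n)\,\pi$.

Extending the prefix one variable at a time gives a forgetting path. This completes the proof of Proposition 4.3. ∎

## C Proof of Proposition 4.4

Let $Z(f,\lambda)=\sum_\omega w_{f,\lambda}(\omega)$ and $\mu_f\propto\mu\,e^{\langle f,\omega\rangle}$. Apply Lemma B.1(3) with all multipliers equal to $K_0$, and note that $e^{K_0}\le A$. For admissible $(f,\lambda)$, we obtain
$$e^{-1}Z\le Z(f,\lambda)\le AZ,\qquad\sum_{\omega:\,Q(\omega)=1}w_{f,\lambda}(\omega)\le Ae^{-\lambda_Q}Z.$$
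Together with Lemma A.2, this gives
$$e^{-\lambda_Q}/A\le\mathbb E_{f,\lambda}Q\le Ae^{-\lambda_Q},\qquad\|\pi_{f,\lambda}-\mu_f\|_{\rm TV}\le Ae^{-K}.\tag{7}$$
The last bound holds because $\mu_f$ is $\pi_{f,\lambda}$ conditioned on feasibility.

Minimize the function
$$\Phi(f,\lambda)=\log Z(f,\lambda)-\langle f,\mathbb E_\mu\omega\rangle+p\sum_Q\lambda_Q$$
over the compact set of admissible pairs. Its derivatives are
$$\nabla_f\Phi=\mathbb E_{f,\lambda}\omega-\mathbb E_\mu\omega,\qquad\partial_{\lambda_Q}\Phi=p-\mathbb E_{f,\lambda}Q.$$
We show that, for $C_1$ large enough, no boundary point is a minimizer.

- If $\lambda_Q=K$, then $\mathbb E_{f,\lambda}Q\ge e^{-K}/A>p$. Increasing $\lambda_Q$ decreases $\Phi$.
- If $\lambda_Q=3K$, then $\mathbb E_{f,\lambda}Q\le Ae^{-3K}<p$. Decreasing $\lambda_Q$ decreases $\Phi$.
- If $\|f\|_2=n^{-1/2}$, we use (7), the bound $\mu_{tf}\ge e^{-1}\mu$ for $t\in[0,1]$, and Lemma A.1. They give
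$$\langle f,\nabla_f\Phi\rangle\ge\int_0^1\mathrm{Var}_{\mu_{tf}}\langle f,\omega\rangle\,dt-Ae^{-K}\ge\frac1A-Ae^{-K}>0.$$
Shrinking $f$ decreases $\Phi$.

The minimizer is therefore interior. The gradient vanishes there, which is (5). For the second claim, fix all $\lambda_Q=K$ and minimize over $f$ alone. ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 3.1

Valiant & Vazirani (1986) give a randomized polynomial-time map on formulas with two properties. Unsatisfiable formulas remain unsatisfiable. Satisfiable formulas become uniquely satisfiable with inverse polynomial probability.

Algorithm 1 checks its output, and we stop the solver at its polynomial time bound. So it suffices to show that Algorithm 1 finds $s$ with constant probability when $s$ is the unique satisfying assignment. In that case, Propositions 4.3 and 4.4 show that $(G,m)$ satisfies the promise, with an admissible model $\pi_{f,\lambda}$.

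**Estimation.** Let $z$ be the probe of $\mathrm{key}_i$ with pattern $(0,0)$. Its only neighbors are $a_i$ and $g_i$. Its conditional log-odds given $a_i=g_i=0$ is
$$2(h_z-J_{za_i}-J_{zg_i})=\log\zeta_z+f_z.$$
This is at least $\log H-1$ if $s_i=0$, and at most $1$ if $s_i=1$. An estimate with $\|\hat\theta-\theta\|_\infty\le1$ gives the left side within $6$. For large $N$, this determines every $s_i$.

**Sampling.** By (7) and $\|f\|_1\le1$, the model gives the event $a\oplus b\ne s$ probability at most $3/50+o(1)$. So the output of the solver satisfies $a\oplus b=s$ with probability at least $0.4$.

**Matching.** Under the output law, each penalty has mean at most $p+O(n^{-2})$. There are $O(n)$ penalties, so the output is feasible with probability $1-o(1)$.

By Lemma 4.2, $\mathbb E_\mu c_{t_1}\ge0.9$ and $\mathbb E_\mu y_{t_1}\ge0.88$. With probability at least $0.78-o(1)$, the output is therefore feasible and has $c_{t_1}=y_{t_1}=1$. This forces $\varphi(a\oplus b)=1$.

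**Known couplings.** Use the second claim of Proposition 4.4. When all $\lambda_Q=K$, the couplings are rational and do not depend on $s$. The vertex moments are $2\mathbb E_\mu\omega-1$. The arguments for estimation and sampling are unchanged. ∎

### D.2 Proof of Corollary 3.2

Add isolated vertices with zero field until there are $n'$ vertices. A solution to any of the three tasks for the larger model restricts to a solution for the original one. The width remains at most $C\log n$.

After $O(n'(n^C+\log n'))$ steps, with probability at least $7/8$, every isolated spin has been updated and the original graph has received at least $3n^C$ updates. Given the sequence of updated vertices, the two parts evolve independently. So the mixing time is $O(n'(n^C+\log n'))$ at every $\beta\in[0,1]$.

For the first claim, let $n'$ be a sufficiently large power of $n$. For the second, let $n'=\lceil2^{n^\eta}\rceil$ with a constant $\eta>0$. The width is then $O(\log\log n')$ and the mixing time is $n'\,\mathrm{polylog}(n')$. A solver running in time $\mathrm{poly}(n')$ would decide satisfiability of formulas of size $N$ in randomized time $2^{N^{O(\eta)}}$. This contradicts the assumption when $\eta$ is small enough. ∎

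## E Technical Lemmas

The next lemma is a form of the multicommodity flow bound on the spectral gap.

**Lemma E.1.** *Let $\pi$ be an Ising model of width $W$. Let $X_0,\dots,X_M$ be random configurations such that consecutive ones differ in at most $r$ sites and $X_M$ is independent of $X_0$. Suppose that $\pi\le\Lambda\,\mathrm{Law}(X_0)$ and that $\mathrm{Law}(X_j)\le\Lambda\pi$ for all $j$. Then the relaxation time of Glauber dynamics satisfies*
$$t_{\rm rel}\le4r^2\Lambda^2M^2(n+1)^{r+1}e^{2(r+1)W},$$
*and $t_{\rm mix}=O(n(W+1)\,t_{\rm rel})$.*

*Proof.* For a function $F$, let $\mathcal D(\sigma)=\sum_v(F(\sigma)-F(\sigma^v))^2$, where $\sigma^v$ is $\sigma$ with site $v$ flipped. By independence and the Cauchy–Schwarz inequality,
$$\mathrm{Var}_\pi F\le\Lambda\,\mathbb E\big(F(X_0)-F(X_M)\big)^2\le\Lambda M\sum_{j=1}^M\mathbb E\big(F(X_j)-F(X_{j-1})\big)^2.$$

Go from $X_{j-1}$ to $X_j$ by at most $r$ flips. One flip changes $\pi$ by a factor of at most $e^{2W}$. So each intermediate configuration has law at most $\Lambda(n+1)^re^{2rW}\pi$. Each summand above is therefore at most
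$$r^2\Lambda(n+1)^re^{2rW}\,\mathbb E_\pi\mathcal D.$$
The Dirichlet form of Glauber dynamics is at least $e^{-2W}\mathbb E_\pi\mathcal D/(4n)$. This proves the first bound.

The transition operator is an average of orthogonal projections, so it is positive semidefinite. The second bound then follows from $t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min_\sigma\pi(\sigma))\rceil$ (Levin & Peres, 2017, Chapter 12) and $\min_\sigma\pi(\sigma)\ge2^{-n}e^{-2nW}$. ∎

**Proof of Proposition 2.2.** Let $W=C\log n$.

For part 1, Glauber dynamics gives approximate samples at every $\beta\in[0,1]$. These estimate the moments. They also estimate the ratios of partition functions along a grid in $\beta$ of spacing $1/(nW)$, since each ratio is the mean of a variable in $[e^{-1},e]$.

For the other parts, let $S$ be the closed neighborhood of a vertex $v$. Given the spins outside $S$, every pattern on $S$ has probability at least $2^{-|S|}e^{-2W(D+1)}$. So polynomially many samples estimate the conditional log-odds $2(h_v+\sum_uJ_{uv}\sigma_u)$ for every pattern of the neighbors. This gives part 2.

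Now let $\xi=\theta'-\theta$, and let $E_\xi$ be the energy with parameters $\xi$. With the spins outside $S$ fixed, the Fourier coefficients of $E_\xi$ on $\sigma_v$ and $\sigma_u\sigma_v$ are $\xi_v$ and $\xi_{uv}$. Hence
$$\mathrm{Var}(E_\xi)\ge e^{-2W(D+1)}\|\xi\|_\infty^2$$
under every model of width at most $W$. Integrating along the segment from $\theta$ to $\theta'$ gives
$$e^{-2W(D+1)}\|\xi\|_\infty^2\le\langle\xi,m(\theta')-m(\theta)\rangle\le\|\xi\|_\infty\|m(\theta')-m(\theta)\|_1,$$
which is part 3. ∎
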